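# VMS: VARIABLE-METRIC STOCHASTIC OPTIMIZATION WITH AN OPTIMAL NOISE TERM AND LOGARITHMIC DEPENDENCE ON THE CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a strongly convex function of $n$ variables from unbiased gradient estimates with variance at most $\sigma^2$. For this problem, di Serafino, Krejić, Krklec Jerinkić and Viola gave an almost sure convergence theorem for second-order methods, which assumes bounded iterates and provides no rate. We construct a variable-metric method that converges almost surely without that assumption. It reaches expected error $\varepsilon$ with an expected number of gradient estimates
$$\mathcal O\big(m+n\ell\sqrt m+n\ell\log(\varepsilon_0/\varepsilon)\big),\qquad m=\frac{\sigma^2}{\mu\varepsilon},\quad \ell=\log(2+\kappa),$$
where $\mu$ is the convexity modulus, $\kappa$ is the condition number and $\varepsilon_0$ bounds the initial error. The noise term $m$ is optimal. To our knowledge, earlier bounds under these assumptions either contain a power of $\kappa$ or multiply $m$ by the dimension. We also give a quasi-Newton version with $\mathcal O(n^2)$ operations per iteration. The results extend to nonsmooth functions, for which we prove that no method attains $m+n$ up to logarithmic factors.

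**Key words.** Stochastic optimization, variable-metric methods, quasi-Newton methods, cutting planes, almost sure convergence, complexity bounds.

**AMS subject classifications.** 90C15, 90C25, 90C53, 62L20.

## 1. Introduction.

The subject of this paper is the problem
$$\min_{x\in\mathbb R^n}\phi(x),\tag{1.1}$$
where $\phi$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and the gradient is observed with zero-mean noise of variance at most $\sigma^2$. Second-order methods are applied to (1.1) mainly to cope with a large condition number $\kappa=L/\mu$. We ask whether the effect of $\kappa$ can be removed without increasing the sensitivity to noise.

We first recall what is known. Reaching error $\varepsilon$ takes order $m=\sigma^2/(\mu\varepsilon)$ gradient estimates, already for quadratics in one variable [18]. Descendants of the Robbins–Monro method [19] attain this term. The best worst-case guarantee among them is that of the multistage accelerated method of Ghadimi and Lan [9],
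$$\mathcal O\big(m+\sqrt\kappa\,\log(\varepsilon_0/\varepsilon)\big),\tag{1.2}$$
which is optimal when the dimension is unrestricted.

Stochastic Newton and quasi-Newton methods are studied in many works; see, e.g., [6] and the survey [3]. Our starting point is the LSOS framework of di Serafino et al. [7]. Their Theorem 4.2 states almost sure convergence for (1.1), assuming bounded iterates, unbiased function estimates, and uniformly positive definite Hessian estimates independent of the gradient noise. It gives no rate. A later version [8] treats nonconvex finite sums, without complexity bounds. More recent Newton-type methods achieve asymptotic statistical efficiency [22], or use stochastic Hessians under stronger smoothness assumptions [1].

Cutting-plane methods depend on $\kappa$ only logarithmically [4, 18]. With noisy gradients, each cut is computed from a batch of about $m$ estimates, which costs
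$$\widetilde{\mathcal O}\big(n(1+m)\big);\tag{1.3}$$
see [10, 15] for the convex form of this bound. The closest work to ours is by Marsden, O'Carroll, Sidford and Zhang [15]. They obtain the convex analogue of $\widetilde{\mathcal O}(m+n)$ for isotropic noise, which has size about $\sigma/\sqrt n$ in each direction with high probability. Their result leaves open whether a variance bound suffices for this complexity.

**Our contribution.** We introduce a Variable-Metric Stochastic (VMS) framework that mixes two operations. *Steps* use single gradient estimates. They tolerate noise, because it enters linearly, but they are efficient only if the gradient is small in the current metric. *Cuts* improve the metric and require a batch. They are needed only when the gradient is large in the metric, and we show that a batch of size about $\sqrt m$ is then accurate enough.

Our main result, Theorem 4.2, gives almost sure convergence without bounded iterates, function values or Hessian estimates, together with the complexity
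$$\mathcal O\big(m+n\ell\sqrt m+n\ell\log(\varepsilon_0/\varepsilon)\big).\tag{1.4}$$
This is optimal up to an absolute constant when $m\ge n^2\ell^2+n\ell\log(\varepsilon_0/\varepsilon)$. Up to logarithms, it improves (1.3) by the factor $\min\{n,\sqrt m\}$ for $m\ge1$, and it improves (1.2) when $\sqrt\kappa\gg m+n\sqrt m+n$. For example, with $m=n^2$ and $\kappa=n^6$, both earlier bounds are $\widetilde{\mathcal O}(n^3)$, whereas (1.4) is $\widetilde{\mathcal O}(n^2)$.

The bound (1.4) counts gradient estimates only, and the method behind it uses the mean and covariance of an explicit log-concave density. Theorem 5.2 gives a quasi-Newton version based on rank-one updates, with $n^2\ell^2$ in place of $n\ell$. Theorem 6.1 shows that $\widetilde{\mathcal O}(m+n)$ is impossible for nonsmooth functions, which answers the question above in the negative. As in [9], our complexity bounds require bounds on the problem constants as input. Almost sure convergence does not require them (Corollary 5.3).

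Several ingredients come from earlier work. For exact subgradients, Rodomanov and Nesterov [20] combined subgradient steps with ellipsoid cuts. Our log-concave model uses the relative-entropy analysis of exponential weights [12] and soft cuts in the spirit of probabilistic bisection [13]. The rank-one update is a space dilation [21], analyzed as in [11]. An additional sample is also used in [8] to control the dependence between step length and direction.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_H=(v^\top Hv)^{1/2}$ and $[a]_+=\max\{a,0\}$. Constants hidden in $\mathcal O(\cdot)$ are absolute, and $\widetilde{\mathcal O}(\cdot)$ also hides logarithms. Relative entropy is denoted by $\mathrm{KL}$, and "a.s." means almost surely.

**Outline of the paper.** Section 2 contains the assumptions and the framework, which is analyzed in section 3. The main theorem is proved in section 4. Section 5 treats the quasi-Newton version, section 6 proves the lower bound, and section 7 lists open questions.

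## 2. Preliminaries.

We allow $\phi$ to be nonsmooth. In that case $\nabla\phi$ denotes a fixed measurable selection of subgradients.

ASSUMPTION 2.1. *The function $\phi$ is convex and attains its minimum $\phi_*$ at $x_*$. There are $L\ge\mu>0$ and $G\ge0$ such that, for all $x$,*
$$\phi(x)-\phi_*\ge\frac\mu2\|x-x_*\|^2,\qquad \|\nabla\phi(x)\|\le G+L\|x-x_*\|.$$

ASSUMPTION 2.2. *A call to the oracle at $x$ returns $\nabla\phi(x)+\xi$. Conditionally on everything preceding the call, $\mathbb E(\xi)=0$ and $\mathbb E(\|\xi\|^2)\le\sigma^2$.*

Assumptions 2.1 and 2.3 of [7] imply these with $G=0$. Given an accuracy $\varepsilon$, we set
$$\kappa=\frac L\mu,\qquad m=\frac{\sigma^2}{\mu\varepsilon},\qquad \ell=\log\Big(2+\kappa+\frac{G}{\sqrt{\mu\varepsilon}}\Big).$$

The framework operates on a *model*. Each state of a model has a center $x$ and a positive definite matrix $H$, which acts as an inverse Hessian. The state is changed by two operations, $\mathrm{Step}(v)$ and $\mathrm{Cut}(h)$. In the model of section 5, $\mathrm{Step}(v)$ is the quasi-Newton move $x\mapsto x-Hv$.

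**Algorithm 2.1** Variable-Metric Stochastic (VMS) method

1. Take a model with center $x_0$, numbers $\delta,s,N>0$ and an integer $b\ge2$.
2. For $j=0,1,2,\dots$, let $x_j$ and $H_j$ be the current center and matrix. Use a fresh coin to choose one of the following.
   - With probability $1/b$, let $h$ be the average of $b$ calls at $x_j$. If $\|h\|_{H_j}\ge s$, apply $\mathrm{Cut}(h)$. Set $t_j=0$.
   - Otherwise, make two calls at $x_j$, obtaining first $h$ and then $g$. Set $t_j=s/\max\{s,\|h\|_{H_j}\}$ and apply $\mathrm{Step}\big(t_jg/(N\delta)\big)$.
3. Stop as soon as $\sum_jt_j\ge N$, and return $\bar x=\sum_jt_jx_j/\sum_jt_j$.

Section 4 uses the following known facts, from [5] and [14, section 5], respectively.

THEOREM 2.3.

(a) *A density proportional to $\exp(-\frac\lambda2\|z-x_0\|^2-W(z))$, with $\lambda>0$ and $W$ convex, has covariance at most $I/\lambda$.*

(b) *One-dimensional marginals of log-concave densities are log-concave. A real log-concave random variable $X$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\mathbb P(X\ge0)\ge1/e$ and $\mathbb P(|X|>t)\le e^{1-t}$.*

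## 3. Convergence theory of Algorithm VMS.

A run is specified by $x_0$, a radius $R>0$ and a tolerance $\delta>0$. We set
$$\gamma=40,\qquad \frac1\vartheta=64\gamma^2\Big(1+\frac{GR}\delta+\frac{LR}{\sqrt{\mu\delta}}\Big),\qquad D=n\log\frac2\vartheta.\tag{3.1}$$
The next assumption lists what we need from a model. It is verified in sections 4 and 5. A superscript $+$ marks the state after an operation.

ASSUMPTION 3.1. *There are $A\ge1$, $\bar V\in(0,\infty]$ and a potential $V\ge0$, depending on the state and on $x_*$, with the following properties.*

(i) *Every state has $H\preceq R^2I$. The initial state has $V\le1+\|x_0-x_*\|^2/(2R^2)$.*

(ii) *If $v=v'+v''$ with $\|v'\|_H\le A^{-1/2}$, then $\mathrm{Step}(v)$ gives*
$$V^+\le V-v^\top(x-x_*)+\gamma\big(\|v'\|_H^2+R^2\|v''\|^2\big).$$

(iii) *If $V\le\bar V$ and $h\ne0$, then $\mathrm{Cut}(h)$ gives*
$$V^+\le V-\frac1A+\frac{\gamma\,[h^\top(x_*-x)]_+}{\sqrt A\,\|h\|_H}+\frac{\gamma^2\vartheta^2R^2\|h\|^2}{A\,\|h\|_H^2}.$$

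The remaining parameters of Algorithm 2.1 are
$$b=\Big\lceil\max\Big\{2,\ \frac{23\gamma^2\sigma}{\sqrt{\mu\delta}},\ \frac{16\gamma^2\sigma^2R^2}{A\delta^2}\Big\}\Big\rceil,\qquad N=bA,\qquad s=\frac{\delta\sqrt N}{4\gamma}.\tag{3.2}$$
They satisfy
$$\sigma R\le s,\qquad N=\mathcal O\Big(A+\frac{A\sigma}{\sqrt{\mu\delta}}+\frac{\sigma^2R^2}{\delta^2}\Big).\tag{3.3}$$

Let $\mathcal F_j$ be the history before iteration $j$, let $V_j$ be the potential at that time, and let $\Delta_j=\phi(x_j)-\phi_*$.

LEMMA 3.2. *Let Assumptions 2.1, 2.2 and 3.1 hold. If $V_j\le\bar V$, then*
$$N\,\mathbb E(V_{j+1}-V_j\,|\,\mathcal F_j)\le-\frac12+\mathbb E(t_j|\mathcal F_j)\Big(16-\frac{\Delta_j}{2\delta}\Big).$$

*Proof.* We condition on $\mathcal F_j$ and drop the index $j$. Put
$$r=\|x-x_*\|,\qquad M=\max\{s,\|\nabla\phi(x)\|_H\},\qquad \omega=s/M,\qquad \bar t=\mathbb E(t).$$
We will use $\nabla\phi(x)^\top(x-x_*)\ge\Delta\ge\mu r^2/2$ and $\|\cdot\|_H\le R\|\cdot\|$.

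*Steps.* Write $h=\nabla\phi(x)+\xi$, so that $\max\{s,\|h\|_H\}\le M+R\|\xi\|$. A step is chosen with probability at least $1/2$. Jensen's inequality and $\sigma R\le s\le M$ therefore give
$$\bar t\ge\frac12\cdot\frac{s}{M+\sigma R}\ge\frac\omega4.\tag{3.4}$$
Let $\eta=1/(N\delta)$, and apply (ii) with $v'=\eta th$ and $v''=\eta t(g-h)$. This is allowed because
$$\|v'\|_H\le\eta s=\frac1{4\gamma\sqrt N}\le A^{-1/2}.$$
Moreover, $\mathbb E(R^2\|v''\|^2)\le2\eta^2\sigma^2R^2\le2\eta^2s^2$. Since $t$ is fixed before $g$ is drawn, steps contribute to $N\,\mathbb E(V^+-V)$ at most
$$-\bar t\,\frac\Delta\delta+3\gamma N\eta^2s^2\le-\bar t\,\frac\Delta\delta+\frac14.\tag{3.5}$$

*Cuts.* Condition on the coin choosing a batch. Now $h=\nabla\phi(x)+\xi$ with $\mathbb E(\|\xi\|^2)\le\sigma^2/b$. Let $\chi=R\|\xi\|/s$, so that $\mathbb E(\chi^2)\le1$. Let $\mathcal C$ be the event $\|h\|_H\ge s$. We estimate the three terms in (iii).

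First,
$$\mathbb P(\mathcal C)\ge1-2\omega.\tag{3.6}$$
This is trivial for $\omega\ge1/2$. Otherwise $M=\|\nabla\phi(x)\|_H>2s$, and the failure of $\mathcal C$ forces $R\|\xi\|\ge M/2$. By Markov's inequality this has probability at most $2\sigma R/M\le2\omega$.

Second, on $\mathcal C$ we have $M\le\|h\|_H+R\|\xi\|\le\|h\|_H(1+\chi)$, and hence
$$\frac{s}{\|h\|_H}\le\min\{1,\ \omega(1+\chi)\}.\tag{3.7}$$
Since $[h^\top(x_*-x)]_+\le r\|\xi\|$, the Cauchy–Schwarz inequality yields
$$\mathbb E\Big(\mathbf 1_{\mathcal C}\frac{[h^\top(x_*-x)]_+}{\|h\|_H}\Big)\le\frac{2\omega r\sigma}{s\sqrt b}.\tag{3.8}$$

Third, (3.7) and $\|h\|^2\le2\|\nabla\phi(x)\|^2+2\|\xi\|^2$ give
$$\mathbb E\Big(\mathbf 1_{\mathcal C}\frac{R^2\|h\|^2}{\|h\|_H^2}\Big)\le\frac{4\omega R^2\|\nabla\phi(x)\|^2}{s^2}+2.\tag{3.9}$$

A batch is chosen with probability $1/b=A/N$. By (3.6), (3.8) and (3.9), cuts contribute to $N\,\mathbb E(V^+-V)$ at most
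$$-1+2\gamma^2\vartheta^2+\omega\Big(2+\frac{8\gamma^2\sigma r}{b\delta}+\frac{4\gamma^2\vartheta^2R^2\|\nabla\phi(x)\|^2}{s^2}\Big).\tag{3.10}$$
The choice of $b$ and the bound $r\le\sqrt{2\Delta/\mu}$ imply
$$\frac{8\gamma^2\sigma r}{b\delta}\le\frac12\sqrt{\frac\Delta\delta}\le1+\frac{\Delta}{16\delta}.$$
From $s\ge\delta/(4\gamma)$, $\|\nabla\phi(x)\|^2\le2G^2+4L^2\Delta/\mu$ and (3.1) we get
$$\frac{4\gamma^2\vartheta^2R^2\|\nabla\phi(x)\|^2}{s^2}\le64\gamma^4\vartheta^2\Big(\frac{2G^2R^2}{\delta^2}+\frac{4L^2R^2}{\mu\delta}\cdot\frac\Delta\delta\Big)\le1+\frac\Delta{16\delta}.$$
Finally, $2\gamma^2\vartheta^2\le1/4$. Using (3.4), we see that (3.10) is at most
$$-\frac34+\omega\Big(4+\frac\Delta{8\delta}\Big)\le-\frac34+\bar t\Big(16+\frac\Delta{2\delta}\Big).$$
Adding (3.5) completes the proof. ∎

THEOREM 3.3. *Let Assumptions 2.1, 2.2 and 3.1 hold, and let $K$ be the number of calls made by Algorithm 2.1.*

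(a) *If $\bar V=\infty$, the algorithm stops a.s., and*
$$\mathbb E(K)\le6N(V_0+32),\qquad \mathbb E(\phi(\bar x)-\phi_*)\le2\delta(V_0+32).$$

(b) *If $\bar V\ge340$ and $\|x_0-x_*\|\le R$, then with probability at least $9/10$ the algorithm stops with $K\le2040N$ and $\phi(\bar x)-\phi_*\le680\delta$.*

*Proof.* Let $K_i$ be the number of calls in iteration $i$. Then $K_i\ge2$ and $\mathbb E(K_i|\mathcal F_i)\le3$. Define
$$Y_j=V_j+32+\frac1N\sum_{i<j}\Big(\frac{K_i}6+\frac{t_i\Delta_i}{2\delta}-16t_i\Big),$$
and freeze this process when the algorithm stops or $V_j$ first exceeds $\bar V$. Up to that time $\sum_{i<j}t_i\le N+1\le2N$, so
$$Y_j\ge V_j+\frac1{6N}\sum_{i<j}K_i+\frac1{2N\delta}\sum_{i<j}t_i\Delta_i.\tag{3.11}$$
By Lemma 3.2, the frozen process is a nonnegative supermartingale starting at $V_0+32$. At termination, convexity gives $\phi(\bar x)-\phi_*\le N^{-1}\sum_it_i\Delta_i$.

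Part (a) now follows from (3.11) and monotone convergence.

In part (b) we have $Y_0\le34$. By the maximal inequality for nonnegative supermartingales, $\sup_jY_j\le340$ with probability at least $9/10$. On this event (3.11) shows that $V_j$ never exceeds $\bar V$, and it gives both bounds. ∎

## 4. VMS method with log-concave models.

In our first model, a state is a probability density
$$p(z)\propto\exp\Big(-\frac{D}{2R^2}\|z-x_0\|^2-W(z)\Big),$$
where $W$ is convex and piecewise linear. Initially $W=0$. The center $x$ is the mean of $p$, and $H$ is $D$ times its covariance. Each operation adds a function $\psi$ to $W$:
$$\mathrm{Step}(v):\ \ \psi(z)=D\,v^\top(z-x),\qquad\quad \mathrm{Cut}(h):\ \ \psi(z)=\frac{\sqrt D\,[h^\top(z-x)]_+}{\|h\|_H}.$$
To first order in $v$, a step moves the center by $-Hv$.

LEMMA 4.1. *This model satisfies Assumption 3.1 with $A=80D$ and $\bar V=\infty$.*

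*Proof.* Let $Q$ be the Gaussian law with mean $x_*$ and covariance $\vartheta^2R^2I/D$, and put $V=\mathrm{KL}(Q\,\|\,p)/D$.

(i) Theorem 2.3(a) gives $H\preceq R^2I$. In the initial state,
$$DV=\frac{D\|x_0-x_*\|^2}{2R^2}+\frac n2(\vartheta^2-1)+n\log\frac1\vartheta\le\frac{D\|x_0-x_*\|^2}{2R^2}+D.$$

For the other two properties we use the identity
$$D(V^+-V)=\mathbb E_Q(\psi)+\log\mathbb E_p(e^{-\psi}).\tag{4.1}$$
Let $X$ be as in Theorem 2.3(b). The tail bound gives $\mathbb E(|X|^k)\le e\,k!$. Expanding the exponential, we obtain
$$\mathbb E(e^{aX})\le1+2ea^2\le e^{6a^2}\qquad\text{for }|a|\le1/2.\tag{4.2}$$
Also $\mathbb P(X\ge1/6)\ge1/e-1/6\ge1/5$, whence
$$\log\mathbb E(e^{-[X]_+})\le-\tfrac15(1-e^{-1/6})\le-\tfrac1{40}.\tag{4.3}$$

(ii) Here $\mathbb E_Q(\psi)=-Dv^\top(x-x_*)$. Under $p$, the variable $2Dv'^\top(z-x)$ has mean zero and standard deviation $2\sqrt D\|v'\|_H\le1/2$. So (4.2) gives
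$$\log\mathbb E_p\big(e^{-2Dv'^\top(z-x)}\big)\le24D\|v'\|_H^2.$$
The function $w\mapsto\log\mathbb E_p(e^{w^\top(z-x)})$ and its gradient vanish at $0$. Its Hessian is the covariance of an exponential tilt of $p$, which is at most $R^2I/D$ by Theorem 2.3(a). Hence
$$\log\mathbb E_p\big(e^{-2Dv''^\top(z-x)}\big)\le2DR^2\|v''\|^2.$$
By the Cauchy–Schwarz inequality, $\log\mathbb E_p(e^{-\psi})\le12D\|v'\|_H^2+DR^2\|v''\|^2$. With (4.1) this proves (ii).

(iii) Under $p$, the variable $\sqrt D\,h^\top(z-x)/\|h\|_H$ has mean $0$ and variance $1$, so (4.3) applies. Put $y=\vartheta R\|h\|/\|h\|_H$. Then
$$\mathbb E_Q(\psi)\le\frac{\sqrt D\,[h^\top(x_*-x)]_+}{\|h\|_H}+y,\qquad y\le\frac1{80}+20y^2.$$
Substituting into (4.1) gives
$$V^+\le V-\frac1{80D}+\frac{[h^\top(x_*-x)]_+}{\sqrt D\,\|h\|_H}+\frac{20y^2}{D}.$$
This implies (iii), because $A=80D$ and $\gamma=40$. ∎

We now restart the method with decreasing radii, as is usual for strongly convex problems [9].

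**Algorithm 4.1** VMS with Log-Concave models (VMS-LC)

1. Take $w_0\in\mathbb R^n$ and $\varepsilon_0>0$ with $\phi(w_0)-\phi_*\le\varepsilon_0$. Set $\varepsilon_k=2^{-k}\varepsilon_0$.
2. For $k=0,1,2,\dots$, let $w_{k+1}$ be the output of Algorithm 2.1 with the log-concave model, $x_0=w_k$, $R=\sqrt{\varepsilon_k/\mu}$ and $\delta=\varepsilon_k/136$.

THEOREM 4.2. *Let Assumptions 2.1 and 2.2 hold, and let $\{w_k\}$ be generated by Algorithm 4.1. Then $w_k\to x_*$ a.s., and*
$$\mathbb E(\phi(w_k)-\phi_*)\le2^{-k}\varepsilon_0\qquad\text{for all }k.\tag{4.4}$$
*For every $\varepsilon\in(0,\varepsilon_0/2]$, the iterate with index $k_\varepsilon=\lceil\log_2(\varepsilon_0/\varepsilon)\rceil$ has expected error at most $\varepsilon$. The expected number of calls needed to compute it is*
$$\mathcal O\Big(\frac{\sigma^2}{\mu\varepsilon}+\frac{n\ell\,\sigma}{\sqrt{\mu\varepsilon}}+n\ell\log\frac{\varepsilon_0}\varepsilon\Big).$$

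*Proof.* Inequality (4.4) holds for $k=0$. Suppose that it holds for $k$. Then $\mathbb E(\|w_k-x_*\|^2)\le2\varepsilon_k/\mu$, so the initial potential of stage $k$ has expectation at most $2$. Apply Theorem 3.3(a) conditionally on the history before that stage, and take expectations. This gives
$$\mathbb E(\phi(w_{k+1})-\phi_*)\le68\delta=\varepsilon_{k+1},$$
which proves (4.4). It also shows that stage $k$ makes at most $204N$ calls in expectation.

By (4.4), the series $\sum_k\|w_k-x_*\|^2$ has finite expectation. It therefore converges a.s., and $w_k\to x_*$ a.s.

For $k<k_\varepsilon$ we have $\varepsilon_k>\varepsilon$. Thus $1/\vartheta=\mathcal O(\kappa+G/\sqrt{\mu\varepsilon})$ and $A=\mathcal O(n\ell)$. By (3.3), stage $k$ has
$$N=\mathcal O\Big(n\ell+\frac{n\ell\,\sigma}{\sqrt{\mu\varepsilon_k}}+\frac{\sigma^2}{\mu\varepsilon_k}\Big).$$
The last two terms grow geometrically in $k$, and summing over $k<k_\varepsilon$ gives the bound. ∎

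Regularization transfers the result to the setting of [15]. There it replaces $\widetilde{\mathcal O}(n\sigma^2R^2/\varepsilon^2+n)$ by the following bound.

COROLLARY 4.3. *Let $\phi$ be convex and $G$-Lipschitz, with a minimizer within distance $R$ of $x_0$, and let Assumption 2.2 hold. Then expected error $\varepsilon$ is reached with an expected number of calls*
$$\mathcal O\Big(\frac{\sigma^2R^2}{\varepsilon^2}+n\Big(1+\frac{\sigma R}\varepsilon\Big)\log\Big(2+\frac{GR}\varepsilon\Big)\Big).$$

*Proof.* Let $\mu=\varepsilon/R^2$ and $\tilde\phi=\phi+\frac\mu2\|\cdot-x_0\|^2$. The minimizer of $\tilde\phi$ lies within distance $R$ of $x_0$, and $\min\tilde\phi\le\phi_*+\varepsilon/2$. The function $\tilde\phi$ satisfies Assumption 2.1 with $L=\mu$ and with $G+\mu R$ in place of $G$. Apply Lemma 4.1, Theorem 3.3(a) and (3.3) to one run on $\tilde\phi$ with $\delta=\varepsilon/136$. ∎

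## 5. Specializing VMS for quasi-Newton updates.

The second model requires no integration. A state is a pair $(x,B)$ with $H=B^{-1}$, and initially $B=I/R^2$. Put $\theta=1/(900D)$, $\tau=1/(60D)$ and $\hat h=h/\|h\|_H$. The operations are
$$\begin{aligned}
\mathrm{Step}(v):&\quad B^+=B,&& x^+=x-Hv,\\
\mathrm{Cut}(h):&\quad B^+=B+\theta\,\hat h\hat h^\top,&& x^+=x-\tau H^+\hat h.
\end{aligned}$$
By the Sherman–Morrison formula, each costs $\mathcal O(n^2)$ arithmetic operations.

LEMMA 5.1. *This model satisfies Assumption 3.1 with $A=7200D^2$ and $\bar V=450$.*

*Proof.* Take
$$V=\frac12\|x-x_*\|_B^2+\frac1{2D}\log\det\Big(I+\frac{H}{\vartheta^2R^2}\Big).$$
Property (i) holds because $B$ never decreases and $n\log(1+\vartheta^{-2})\le2D$. A step changes $V$ by exactly $-v^\top(x-x_*)+\frac12\|v\|_H^2$, which gives (ii).

For (iii), let $u=\hat h^\top(x-x_*)$, so that $|u|\le\sqrt{2V}\le30$. The first term of $V$ changes by
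$$\frac\theta2u^2-\tau u+\frac{\tau^2}2\hat h^\top H^+\hat h\le\tau(|u|-u)+\frac{\tau^2}2=2\tau[-u]_++\frac1A.$$
The log-determinant equals $\log\det(B+I/(\vartheta R)^2)-\log\det B$. By the matrix determinant lemma, the second term of $V$ changes by at most
$$\frac1{2D}\Big(\theta\vartheta^2R^2\|\hat h\|^2-\log(1+\theta)\Big)\le\frac{4\vartheta^2R^2\|\hat h\|^2}A-\frac2A,$$
where we used $\log(1+\theta)\ge\theta/2$. Since $2\tau\le3/\sqrt A$, adding the two estimates proves (iii). ∎

Here $\bar V$ is finite, so Theorem 3.3 guarantees success of a run only with constant probability. We amplify it by the majority rule of Nemirovski and Yudin [18].

**Algorithm 5.1** VMS with Quasi-Newton updates (VMS-QN)

1. Take $w_0$, $\varepsilon_0\ge\phi(w_0)-\phi_*$, $\varepsilon\in(0,\varepsilon_0/2]$ and $\alpha\in(0,1/2]$. Set $J=\lceil\log_4(\varepsilon_0/\varepsilon)\rceil$ and $R_k=2^{-k}\sqrt{2\varepsilon_0/\mu}$.
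2. A *run of stage $k$* is Algorithm 2.1 with the quasi-Newton model, $x_0=w_k$, $R=R_k$ and $680\delta=\mu R_k^2/72$. It is aborted, and returns $w_k$, if it needs more than $2040N$ calls.
3. For $k=0,\dots,J-1$, perform $r_k=\lceil3\log(2(J-k)^2/\alpha)\rceil$ runs of stage $k$. Let $w_{k+1}$ be an output that lies within distance $R_k/3$ of more than half of the outputs. If there is none, set $w_{k+1}=w_k$.
4. Return $w_J$ and the output $\hat w$ of one run of stage $J$.

THEOREM 5.2. *Let Assumptions 2.1 and 2.2 hold. Algorithm 5.1 makes at most*
$$\mathcal O\Big(\big(m+n^2\ell^2\sqrt m\big)\log\frac1\alpha+n^2\ell^2J\log\frac J\alpha\Big)$$
*calls. With probability at least $1-\alpha$ it gives $\frac\mu2\|w_J-x_*\|^2\le\varepsilon$. With probability at least $9/10-\alpha$ it gives $\phi(\hat w)-\phi_*\le\varepsilon$.*

*Proof.* Suppose that $\|w_k-x_*\|\le R_k$, which is true for $k=0$. By Theorem 3.3(b), each run of stage $k$ has conditional probability at least $9/10$ of returning a point with error at most $\mu R_k^2/72$. Such a point lies within $R_k/6$ of $x_*$. The probability that at least half of the runs fail is at most
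$$2^{r_k}10^{-r_k/2}\le e^{-r_k/3}\le\frac{\alpha}{2(J-k)^2}.$$
If more than half succeed, every successful output qualifies in line 3. Moreover, any qualifying output lies within $R_k/3$ of a successful one. Hence $\|w_{k+1}-x_*\|\le R_k/2=R_{k+1}$.

The failure probabilities sum to at most $\alpha$, and $\varepsilon/4<\mu R_J^2/2\le\varepsilon$. This proves the claim on $w_J$. One more use of Theorem 3.3(b) proves the claim on $\hat w$.

By (3.3), a run of stage $k$ makes $\mathcal O\big(4^{k-J}m+n^2\ell^2(2^{k-J}\sqrt m+1)\big)$ calls. Multiplying by $r_k$ and summing gives the bound. ∎

COROLLARY 5.3. *Let Assumptions 2.1 and 2.2 hold with unknown constants. For $i=2,3,\dots$, let $w^{(i)}$ be the point $w_J$ computed by Algorithm 5.1 from a fixed $w_0$, with the trial values $\mu=1/i$, $L=G=\sigma=\varepsilon_0=i$, $\varepsilon=2^{-i}$ and $\alpha=i^{-2}$. Then $w^{(i)}\to x_*$ a.s.*

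*Proof.* Every execution terminates because its runs are capped. For large $i$ the trial values are valid, so $\mathbb P(\|w^{(i)}-x_*\|^2>2i\,2^{-i})\le i^{-2}$. The Borel–Cantelli lemma gives the claim. ∎

## 6. A lower complexity bound.

We show that the middle term of (1.4) cannot simply be deleted under Assumptions 2.1 and 2.2. The construction uses Nemirovski's chain of affine functions [17] and the randomly withheld gradients of [2]. The barrier that forces nearly independent queries is inspired by [16].

THEOREM 6.1. *Let $n$ be sufficiently large, and let $P$ be an integer with $2\le P\le n^{1/8}$. Consider a randomized method that accesses $\phi$ only through the oracle and makes $K\le Pn/(16\log(5n))$ calls. There are a strongly convex $\phi$ and an oracle satisfying Assumptions 2.1 and 2.2 with*
$$\mu=L=\tfrac14,\qquad G=3n,\qquad \sigma^2=\mathcal O(P^8\log n),\qquad \phi(0)-\phi_*\le2,$$
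*for which the output has error greater than $1/2$ with probability at least $1/2$.*

*Proof.* We draw a random instance. We show that, with probability $1-o(1)$ as $n\to\infty$, it satisfies the stated conditions and the method fails. Averaging then gives a fixed instance.

*The instance.* Put $\beta=6\sqrt P$, $\rho=1/(8\beta P)$ and $d=\lceil cP^4\log n\rceil$, where $c$ is a large absolute constant. Let $q=n-d\ge n/2$, and write $x=(u,y)\in\mathbb R^d\times\mathbb R^q$. Independently draw $v_1,\dots,v_P$ uniformly from the unit sphere of $\mathbb R^d$, and $a_1,\dots,a_q$ from $\mathcal N(0,\rho^{-2}I_d)$. Let $F$ be the maximum of the following pieces:

- the *links* $f_j(x)=2-j/P+\beta v_j^\top u$, for $j\le P$;
- the *barriers* $\pm(ny_i-a_i^\top u)$, for $i\le q$;
- the *wall* $4\beta(\|u\|-1)$.

Then $F\ge0$, and the wall exceeds every link when $\|u\|>2$. Set $\phi=F+\|x\|^2/8$.

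The oracle selects the first maximal piece in a fixed order, and returns its gradient plus $x/4$. If that piece is a barrier, the oracle replaces $a_i$ by $Pa_i$ with probability $1/P$, and by $0$ otherwise. In the former case we call $a_i$ *disclosed*. This oracle is unbiased.

By concentration on the sphere, if $c$ is large enough, then every fixed orthogonal projection $\Pi$ of rank at most $P$ satisfies
$$\mathbb P(\|\Pi v_j\|>\rho/2)\le n^{-5P}.\tag{6.1}$$
By (6.1) and the chi-square tail bound, with probability $1-o(1)$ we have $|v_j^\top v_l|\le1/(2P)$ for $j\ne l$, and $\|a_i\|^2\le2d/\rho^2\le n$ for all $i$. On this event the variance is at most $2Pd/\rho^2=\mathcal O(P^8\log n)$.

On the same event, take $u=-\sum_jv_j/\|\sum_jv_j\|$ and $y_i=a_i^\top u/n$. Then $\beta v_j^\top u\le-\sqrt6$ for all $j$, and $\|y\|\le1$. Hence $F(u,y)=0$, which gives $0\le\phi_*\le1/4$ and $\|x_*\|\le\sqrt2$. Since $F$ is $2n$-Lipschitz and $\phi(0)<2$, the stated constants are valid.

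*Success requires $P$ separated queries.* Let *execution $j$* be the execution of the method with the links $f_j,\dots,f_P$ removed and all other randomness unchanged. It is independent of $v_j,\dots,v_P$. Let $T_j$ be the first call of the true execution at which a link of index at least $j$ is selected. The two executions make the same queries up to and including $T_j$. If $T_j=\infty$, they also have the same output.

Let $\mathcal E$ be the event that $\|\Pi v_l\|\le\rho/2$ whenever $l\ge j$ and $\Pi$ projects onto the span of at most $P$ of the $u$-components of the queries and output of execution $j$. There are at most $(K+2)^P\le n^{2P}$ such spans for each $j$. So (6.1) gives $\mathbb P(\mathcal E)=1-o(1)$. Assume that $\mathcal E$ holds.

If $T_P=\infty$, the output has either $\|u\|>2$ or $f_P\ge1-\beta\rho\ge7/8$. In both cases $\phi\ge7/8$ there, and the method fails.

Suppose instead that $T_P\le K$, and let $(u^j,y^j)$ be the query at time $T_j$. Then $\|u^j\|\le2$, so $|v_l^\top u^j|\le\rho$ for $l\ge j$. As $\beta\rho=1/(8P)$, the link selected at time $T_j$ is $f_j$, and its value is at most $2$. Thus $T_1<\dots<T_P$, and
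$$|ny_i^j-a_i^\top u^j|\le2\qquad\text{for all }i,j.\tag{6.2}$$
At time $T_{j+1}$ we have $f_j\le f_{j+1}$, which gives $v_j^\top u^{j+1}\le-7\rho$. If $\Pi$ projects onto the span of $u^1,\dots,u^j$, then $|v_j^\top\Pi u^{j+1}|\le\rho$ by $\mathcal E$. Therefore
$$\operatorname{dist}\big(u^{j+1},\operatorname{span}\{u^1,\dots,u^j\}\big)\ge6\rho\qquad\text{for }1\le j<P.\tag{6.3}$$

*Such queries are unlikely.* The expected number of disclosures is at most $K/P$. Hence, with probability $1-o(1)$, at most $n/4$ of the $a_i$ are disclosed.

The *record* of an execution lists, for each call, the selected piece and whether a disclosure occurred. There are at most $(5n)^K\le e^{Pn/16}$ records. Fix one that contains all links and discloses at most $n/4$ vectors. Feed the method the answers prescribed by this record, and let $(u^j,y^j)$ be its query at the first occurrence of link $j$. These points depend only on the randomness of the method, the vectors $v_l$ and the disclosed $a_i$. They are independent of the other $a_i$, of which there are at least $n/4$.

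Condition on these points, and suppose that they satisfy (6.3). For an undisclosed $a_i$, given $a_i^\top u^1,\dots,a_i^\top u^j$, the variable $a_i^\top u^{j+1}$ is Gaussian with standard deviation at least $6$. It falls in a given interval of length $4$ with probability less than $1/e$. Hence (6.2) and (6.3) hold together with probability at most
$$e^{-(P-1)n/4}\le e^{-Pn/8}.$$
A union bound over records gives $\mathbb P(\mathcal E\cap\{T_P\le K\})=o(1)$, which completes the proof. ∎

Take $P=\lfloor n^{1/8}\rfloor$ and $\varepsilon=1/10$. Then $m=\mathcal O(n\log n)$ and $\ell=\mathcal O(\log n)$. By Theorem 6.1 and Markov's inequality, expected error $\varepsilon$ requires $\Omega(n^{9/8}/\log n)$ expected calls. This rules out $\widetilde{\mathcal O}(m+n)$. The same proof applies to the Lipschitz function $F$, so the bound of [15] for isotropic noise does not extend to all noise of bounded variance.

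## 7. Conclusions.

Under the assumptions on the objective and the gradient noise used for LSOS, a variable-metric method converges almost surely with no boundedness hypothesis. It attains the optimal noise term $\sigma^2/(\mu\varepsilon)$, and the condition number enters its complexity only through a logarithm.

Some questions remain open. For $m\le n$, our bounds place the worst-case complexity between $nm^{1/8}$ and $nm^{1/2}$, up to logarithms, and we have not determined the exponent. The lower bound uses nonsmooth functions, so we do not know whether a mixed term is needed when $G=0$. We have not addressed the finite-sum results of [7], and our numerical constants were chosen to keep the proofs short rather than for computation.
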